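# Deconvolution with a parametric start that is right only on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract:** A parametric model can greatly improve density estimation from contaminated data if it is accurate on the whole line. We ask what remains of this gain when a smooth $p$-parameter model, identified by its first $p$ Taylor coefficients at 0, is accurate only on $[-d,d]$. Under monotone bounds on the error characteristic function and its derivative, root-$n$ consistency is decided by a logarithmic integral. For errors such as the logistic and Cauchy, we find the exact polynomial exponent of the minimax risk. For $N(0,\sigma^2)$ errors, the minimax root mean squared error at an interior point is $\{C+o(1)\}(\log n)^{(2p-1)/4}\exp\{-(d/\sigma)\sqrt{\log n}\}$, with an explicit $C\ge0$ attained by an explicit estimator. When the model is only approximately right on the interval, and the errors are supersmooth of order greater than one, an elliptic integral gives the threshold beyond which nonparametric correction cannot improve the rate.

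**Key words:** band-limited kernel, local parametric model, measurement errors, minimax risk, quasi-analyticity.

## 1 Introduction

When data are contaminated by normal errors, a density with finitely many derivatives can be estimated only at a logarithmic rate; see Carroll and Hall (1988) and Fan (1991). Building on the error-free work of Hjort and Glad (1995), Delaigle and Hall (2014) showed that a parametric start can help a great deal. If the density and its first $\beta$ derivatives are within $\eta$ of a model, their bias corrected estimator converges at the rate $\eta\{\log(n\eta^2)\}^{-\beta/2}$ when $n\eta^2\to\infty$, and at the rate $n^{-1/2}$ when the model is right.

Their conclusion concerns a single point, but their assumption concerns the whole line. In the error-free case this distinction is harmless, since distant observations can be discarded. That is the basis of locally parametric estimation; see Hjort and Jones (1996), Loader (1996) and Eguchi and Copas (1998). With measurement error, we cannot tell which observations came from the region where the model is trusted. How useful, then, is a start that is right only there?

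We answer this question for a model trusted on a bounded interval, with no assumption on the density elsewhere. Under the conditions of section 3.1, the rates of Delaigle and Hall survive for ordinary smooth errors with bounded density, and for supersmooth errors of order less than one. From order one onwards root-$n$ consistency is lost, however long the interval. We determine the exponent that replaces it. For orders above $3/2$, which include the normal case, we also obtain the exact constant.

To our knowledge this problem has not been studied. Wager (2015) considers shrinking perturbations of a start, and Butucea and Tsybakov (2008) obtain exact risks for supersmooth densities, but both impose global conditions. Butucea and Comte (2009) and Pensky (2017) estimate a given linear functional of a globally smooth density, whereas here the main task is to choose the functional. The obstacle is visible in Stefanski (1989): under normal errors only entire functions of the unobserved variable have unbiased estimators, and a nonzero entire function cannot vanish outside an interval.

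Several tools are borrowed. Our basic kernel is the Chebyshev window of van der Maas (1954); see Barnett (2020) for its relatives in numerical analysis. Our lower bounds use the duality between linear estimation and two-point testing, as in Donoho and Liu (1991) and Polyanskiy and Wu (2019). The argument for the sharp constant follows ideas from the theory of Chebyshev polynomials (Widom, 1969).

## 2 Model and Methodology

The data $W_1,\ldots,W_n$ are independent copies of $W=X+U$, with $X$ and $U$ independent. Write $\phi_g(t)=\int e^{itx}g(x)\,dx$. The error density $f_U$ is known and symmetric, and its transform $\phi_U$ has no real zeros.

Let $I=[-d,d]$, and fix $x_0\in(-d,d)$ and an integer $\beta\ge1$. Put $|\psi|_k=\max_{j\le k}\sup_I|\psi^{(j)}|$. The model is $f_\theta=f(\cdot\,|\,\theta)$, where $\theta$ lies in a nondegenerate closed ball $\Theta\subset\mathbb R^p$, and $\dot f_\theta$ is its gradient in $\theta$. For $0\le\eta\le1$, let $\mathcal F_\eta$ be the set of all densities on $\mathbb R$ whose restriction to $I$ is $f_\theta+\psi$, with $\theta\in\Theta$ and $|\psi|_\beta\le\eta$. We study
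$$R_n(\eta)=\inf_{\hat f}\sup_{f_X\in\mathcal F_\eta}\big[E\{\hat f-f_X(x_0)\}^2\big]^{1/2},$$
where the infimum is over all estimators.

If $K=L*f_U$ with $L$ bounded, then $\hat\mu(K)=n^{-1}\sum_iL(W_i)$ is unbiased for $\int Kf_X$. The model describes only $\int_IKf_X$. The largest root mean squared error of $\hat\mu(K)$ as an estimator of that quantity, $\varepsilon(K)$ say, satisfies
$$\varepsilon(K)\le\sup_{x\notin I}|K(x)|+n^{-1/2}\min\big(\|L\|_\infty,\|f_U\|_\infty^{1/2}\|L\|_2\big).\tag{2.1}$$

### 2.1 The local moment estimator

Write $z=x+iy$, and let $\Omega$ be the complex plane with the rays $(-\infty,-d]$ and $[d,\infty)$ removed. On $\Omega$ put
$$r(z)=(d^2-z^2)^{1/2},\qquad w(z)=\frac{z}{d+r(z)}=\frac{d-r(z)}{z},$$
with $\operatorname{Re}r>0$. Then $|y|\le\operatorname{Re}r\le(d^2+y^2)^{1/2}$, and $w$ maps $\Omega$ conformally onto the unit disc.

For a frequency $S$ and $j=0,\ldots,p-1$, consider
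$$\tfrac12\big(w^je^{Sr}+w^{-j}e^{-Sr}\big).\tag{2.2}$$
This function is even in $r$, so its only possible singularity is a pole at 0. Let $K_j$ be the entire function obtained by subtracting its principal part. In particular, $K_0=\cosh(Sr)$.

Let $\Sigma$ be the matrix with entries $\int_IK_j(x)x^k\,dx$, for $0\le j,k<p$, and put
$$\Psi(\varphi)=\Sigma^{-1}\Big(\int_IK_j\varphi\Big)_j,\qquad J_n(\theta)=\Psi(f_\theta),\qquad \hat J=\Sigma^{-1}\big(\hat\mu(K_j)\big)_j.$$
Let $\hat\theta$ minimise $\|\hat J-J_n(\theta)\|$ over $\Theta$. Our first estimator is
$$\hat f_{\rm mom}=f_{\hat\theta}(x_0)+\dot f_{\hat\theta}(x_0)^{\top}J_n'(\hat\theta)^{-1}\{\hat J-J_n(\hat\theta)\}.\tag{2.3}$$
The second term vanishes if the moment equations have a solution in $\Theta$.

### 2.2 The local bias corrected estimator

Take points $a_1,\ldots,a_p$ near 0, and kernels $K^a$ that approximate evaluation at $a$. Let $\tilde\theta$ minimise $\max_k|\hat\mu(K^{a_k})-\int_IK^{a_k}f_\theta|$ over $\Theta$, and put
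$$\hat f_{\rm loc}=\hat\mu(K^{x_0})-\int_IK^{x_0}f_{\tilde\theta}+f_{\tilde\theta}(x_0).\tag{2.4}$$
This is the bias correction of Delaigle and Hall (2014), with kernels chosen to be small outside $I$. We construct the kernels in Appendices A.3 and A.5.

## 3 Theoretical Properties

### 3.1 Parametric model and error types

We assume throughout that:

(A1) $f(x\,|\,\theta)$ is positive and infinitely differentiable on a neighbourhood of $I\times\Theta$, the mass $m(\theta)=1-\int_If_\theta$ is positive on $\Theta$, and $f_\theta(x_0)$ is not constant on $\Theta$;

(A2) the map $J(\theta)=(f_\theta^{(k)}(0)/k!)_{0\le k<p}$ is one-to-one on $\Theta$, with invertible derivative.

Let $\mathbf e=(0,\ldots,0,1)^\top$ and define
$$s_\theta(x)=\dot f_\theta(x)^\top J'(\theta)^{-1}\mathbf e.$$
This is the unique tangent to the model of the form $x^{p-1}+O(x^p)$.

For example, the $N(\mu,\tau^2)$ family satisfies (A2). Indeed, $f_\theta'(0)/f_\theta(0)=\mu/\tau^2$, and when this ratio is held fixed, $f_\theta(0)$ has a negative derivative in $\tau$. In this case $s_\theta(x)=x\{1-\mu x/(\mu^2+\tau^2)\}f_\theta(x)/f_\theta(0)$.

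Whenever we bound $\phi_U'$, we assume that $\phi_U$ is locally absolutely continuous. For supersmooth errors of order $\alpha\ge1$ we ask that, for constants $C,\gamma>0$ and $\kappa\ge0$,
$$|\phi_U(t)|\ge C^{-1}(1+|t|)^{-\kappa}e^{-|t|^\alpha/\gamma},\qquad|\phi_U(t)|+|\phi_U'(t)|\le C(1+|t|)^{\kappa}e^{-|t|^\alpha/\gamma}.\tag{3.1}$$
We then put $T=(\tfrac12\gamma\log n)^{1/\alpha}$. For $N(0,\sigma^2)$ errors, $\alpha=2$ and $T=\sigma^{-1}\sqrt{\log n}$. When $\alpha>1$, we compute $\hat f_{\rm mom}$ with
$$S=\frac{b_0T-\log^2T}{(b_0^2+d^2)^{1/2}},\qquad b_0=T^{\alpha-1}/\gamma.\tag{3.2}$$

### 3.2 When a local start is enough

**Theorem 1.** *Assume (A1) and (A2), and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing.*

*(a) If $|\phi_U(t)|\ge C^{-1}e^{-\omega(|t|)}$ and $\int_1^\infty t^{-2}\omega(t)\,dt<\infty$, then $R_n(0)\asymp n^{-1/2}$. If also $\omega$ is subadditive and $f_U$ is bounded, then*
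$$R_n(\eta)=O\Big[\inf_{0<h\le1}\big\{\eta h^\beta+(nh)^{-1/2}e^{\omega(1/h)}\big\}\Big].\tag{3.3}$$

*(b) If $|\phi_U(t)|+|\phi_U'(t)|\le C(1+|t|)^{-3}e^{-\omega(|t|)}$ and $\int_1^\infty t^{-2}\omega(t)\,dt=\infty$, then $n^{1/2}R_n(0)\to\infty$.*

Take $\omega(t)=\alpha\log(1+t)$, or $\omega(t)=t^\alpha/\gamma+\kappa\log(1+t)$ with $\alpha<1$. Then (3.3) gives the rates (3.9) and (3.10), respectively, of Delaigle and Hall (2014), with the misfit measured on $I$ alone. Part (b) shows that, under (3.1) with $\alpha\ge1$, their root-$n$ rate needs an assumption outside $I$.

### 3.3 Minimax risk when the model is right on the interval

**Theorem 2.** *Assume (A1), (A2) and (3.1).*

*(a) If $\alpha=1$, then $R_n(0)=n^{-\zeta+o(1)}$, where $\zeta=\pi^{-1}\arctan\sinh(\pi\gamma d/2)$.*

*(b) If $\alpha>1$, then $\log R_n(0)\sim-dT$.*

*(c) If $\alpha>3/2$, then*
$$R_n(0)=\Big\{\max_{\theta\in\Theta}m(\theta)|s_\theta(x_0)|+o(1)\Big\}\frac{(2T)^{p-1/2}}{(p-1)!\,(\pi d)^{1/2}}\,e^{-dT}.\tag{3.4}$$
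*In (b) and (c), the same formulae hold for the maximum risk of $\hat f_{\rm mom}$.*

For standard logistic errors, $\zeta=\pi^{-1}\arctan\sinh(d/2)$. This increases to $1/2$ as the interval grows, but never reaches it. For normal errors the rate is faster than every power of $\log n$ and slower than every power of $n$.

In (3.4), the mass left outside $I$ affects only the constant, and each further parameter costs a factor of order $T$. The exponent does not depend on $x_0$. The reason is that the kernels concentrate within $O(T^{-1/2})$ of the midpoint of $I$, so the estimator learns $p$ Taylor coefficients there and extrapolates through the model. The constant in (3.4) can vanish, as it does when $x_0=0$ and $p\ge2$. In that case (c) is only an upper bound, while (b) still applies.

### 3.4 Minimax rates when the model is approximately right

For $0\le c<d$, define the elliptic integral
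$$\Lambda(c)=\int_c^d\Big(\frac{x^2-c^2}{d^2-x^2}\Big)^{1/2}dx.$$
It decreases continuously from $\Lambda(0)=d$ to 0. Integrals of this type also arise for prolate spheroidal functions; see Slepian (1965).

**Theorem 3.** *Assume (A1), (A2) and (3.1) with $\alpha>1$. Let $\eta=\eta(n)\in(0,1]$ satisfy $T^{-1}\log(1/\eta)\to\lambda\in[0,\infty]$.*

*(a) If $\lambda<\Lambda(|x_0|)$, then $R_n(\eta)\asymp\eta(\log n)^{-\beta/\alpha}$, and $\hat f_{\rm loc}$ attains this rate.*

*(b) If $\Lambda(|x_0|)<\lambda<d$, then $R_n(\eta)\asymp\eta$, and $f_{\tilde\theta}(x_0)$ attains this rate.*

*(c) If $\lambda>d$, then parts (b) and (c) of Theorem 2 hold for $R_n(\eta)$.*

Thus, for $0<\lambda<d$, the interval splits into two regions. In the central region a local start gives the same rate as a global one. Nearer the ends, no estimator improves on the order of the uncorrected parametric fit.

We do not treat the boundary cases $\lambda=\Lambda(|x_0|)$ and $\lambda=d$. Nor do we treat adaptation: $I$ is given, and the kernels in (a) and (b) depend on $\lambda$.

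**Remark 1.** The slow rate is not caused by roughness outside $I$. Theorem 2(b) remains true if $f_X$ and its first $\beta$ derivatives are required to be bounded on $\mathbb R$ by a sufficiently large constant.

**Remark 2.** With normal errors, a model for the tails can be worth much more than a model for the centre. Let $f_\theta=\theta f_0$, where $f_0$ is a normal density and $\frac12\le\theta\le1$. If this model holds on $I$, then $\theta$ cannot be estimated at any polynomial rate. If instead it holds only outside $I$, then $\theta$ can be estimated at the rate $n^{-1/2+o(1)}$, whatever the value of $d$. Both remarks are proved in Appendix A.6.

## A Appendix

Below, $n$ is large and $C$ is a constant that may change from line to line. We often use the inequality
$$\|g\|_1^2\le\pi\int(1+x^2)|g|^2=\tfrac12\int\big(|\phi_g|^2+|\phi_g'|^2\big).\tag{A.1}$$
By (A2) and compactness, $J$ is bi-Lipschitz on $\Theta$. So is every map sufficiently close to $J$ in $C^1(\Theta)$, with uniform constants.

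### A.1 Tools for the upper bounds

**Lemma 1.** *Assume (3.1), and let $K$ be real and bounded on $\mathbb R$. In each case below, $K=L*f_U$ for a real $L$.*

*(i) If $\alpha=1$ and $K$ is bounded and analytic on $|y|<b$, for a fixed $b>1/\gamma$, then $\|L\|_\infty\le C\sup_{|y|<b}|K|$.*

*(ii) If $\alpha>1$ and $K$ is entire, of exponential type at most $T-T^{-\alpha}$, then $\|L\|_\infty\le T^C\sup_{|y|=b_0}|K|$.*

*Proof.* In (i) take $b_1\in(1/\gamma,b)$ and $\chi\equiv1$. In (ii) take $b_1=b_0$, and an even cut-off $\chi$ that is supported in $[-T,T]$, equals 1 near the spectrum of $K$, and has $|\chi'|\le CT^\alpha$.

Put $\tilde K(x)=\operatorname{Re}K(x+ib_1)$. Poisson's formula for a strip gives $K=\tilde K*\Pi$, where $\phi_\Pi(t)=1/\cosh(b_1t)$. Hence we may take $L=\tilde K*g$, where $\phi_g(t)=\chi(t)/\{\cosh(b_1t)\phi_U(t)\}$. By (3.1) and (A.1), $\|g\|_1\le C$ in (i). In (ii), $\|g\|_1\le T^C$, because $|t|^\alpha/\gamma\le b_0|t|$ on $[-T,T]$. ∎

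**Lemma 2.** *Let $v$ and $g$ be continuous on $I$ and smooth near 0, with $v(0)=0<v'(0)$. Let $g$ have its unique maximum at 0, with $g(0)>0>g''(0)$. Suppose that $K_j=\frac12v^je^{Sg}+O(1)$ on $I$ as $S\to\infty$. Define $\Sigma$ and $\Psi$ from these $K_j$, and put*
$$\ell=|Sg''(0)|^{-1/2},\qquad\rho=\frac{2e^{-Sg(0)}}{(2\pi)^{1/2}(p-1)!\,v'(0)^{p-1}\ell^{2p-1}}.$$
*Then*
$$\rho^{-1}\Sigma^{-1}\to\mathbf e\mathbf e^\top,\qquad(\Sigma^{-1})_{kj}=O(\rho\,\ell^{2p-2-j-k}),\tag{A.2}$$
$$\Psi_k(\varphi)=\varphi^{(k)}(0)/k!+O(\ell^{p-k}|\varphi|_p).\tag{A.3}$$

*Proof.* Put $N_j=\frac12(2\pi)^{1/2}v'(0)^j\ell^{j+1}e^{Sg(0)}$. Laplace's method gives $\int_I|K_j||x|^p=O(N_j\ell^p)$ and $\Sigma_{jk}/(N_j\ell^k)\to EZ^{j+k}$, where $Z$ is standard normal.

The limiting matrix is positive definite. The last diagonal entry of its inverse is the reciprocal of the squared norm of the monic Hermite polynomial of degree $p-1$, namely $1/(p-1)!$. This proves (A.2). Since $\Psi$ returns the coefficients of any polynomial of degree less than $p$, (A.3) follows on applying $\Psi$ to the Taylor remainder. ∎

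In particular, $J_n\to J$ in $C^2(\Theta)$. For $v=w$ and $g=r$ we have $v'(0)=1/(2d)$ and $\ell^2=d/S$, so that
$$\rho=\rho(S)=\frac{(2S)^{p-1/2}e^{-dS}}{(p-1)!\,(\pi d)^{1/2}}.\tag{A.4}$$

Next we bound the error of (2.4). Take $a_k=k\delta_0$. As $\delta_0\to0$, the coefficients of the polynomial that interpolates $f_\theta$ at these points converge to $J$ in $C^1(\Theta)$. So $\theta\mapsto(f_\theta(a_k))_k$ is bi-Lipschitz for each small fixed $\delta_0$. Suppose that, for all $\varphi$,
$$\Big|\int_IK^{a_k}\varphi-\varphi(a_k)\Big|\le\epsilon_0|\varphi|_\beta,\qquad\Big|\int_IK^{x_0}\varphi-\varphi(x_0)\Big|\le Ch^\beta|\varphi|_\beta,\tag{A.5}$$
where $\epsilon_0$ is a sufficiently small constant. Then $\theta\mapsto(\int_IK^{a_k}f_\theta)_k$ is also bi-Lipschitz. With $\varepsilon_*=\max_k\varepsilon(K^{a_k})$, the root mean squared errors of $\tilde\theta$ and $\hat f_{\rm loc}$ are therefore, respectively,
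$$O(\eta+\varepsilon_*)\qquad\text{and}\qquad O\{\varepsilon(K^{x_0})+h^\beta(\eta+\varepsilon_*)\}.\tag{A.6}$$
The first bound uses only the first part of (A.5). The second follows by taking $\varphi=f_X-f_{\tilde\theta}$ in the second part.

To obtain such kernels, fix $k_0$ such that $\phi_{k_0}\ge0$ is smooth, even, supported in $[-1,1]$ and equal to 1 near 0. Then $|k_0(z)|\le C_N(1+|z|)^{-N}e^{|y|}$ for every $N$, and all moments of $k_0$ of positive order vanish. For $|a|<d$, Taylor expansion shows that
$$K^a(z)=G(z)\,h^{-1}k_0\{(z-a)/h\}\tag{A.7}$$
satisfies $|\int_IK^a\varphi-\varphi(a)|\le Ch^\beta|\varphi|_\beta$, provided that $G=O(1)$ on $I$ and $G=1+O(h^\beta)$ on a fixed real neighbourhood of $a$.

### A.2 Tools for the lower bounds

A nonzero, compactly supported $g\in L^2$ satisfies
$$\int(1+t^2)^{-1}\log|\phi_g(t)|\,dt>-\infty\tag{A.8}$$
(Paley and Wiener, 1934, Theorem XII). Hence $f_U$ has unbounded support in Theorems 1(b), 2 and 3.

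Suppose that $f_U=P*H$, where $P$ is real and even, $\int P=1$, $\|P\|_1=O(1)$ and $\int(1+x^2)H^2\le B^2$. For $M>0$ put
$$\mathcal K=\{K=L*P:\ L\text{ real},\ \|L\|_\infty\le M,\ |K|\le1\text{ outside }I\}.$$
These objects, and the functions in the next lemma, may depend on $n$.

**Lemma 3.** *Let $f_U$ have unbounded support, and let $M/(n^{1/2}B)\to\infty$. Let $f_1,f_2\ge0$ be functions on $I$, each of the form $f_\theta+\psi$ with $|\psi|_\beta\le\eta$. Put $m_i=1-\int_If_i$ and $D=\sup_{K\in\mathcal K}\int_IK(f_1-f_2)$. If $\limsup(D-m_1-m_2)<0$, then*
$$R_n(\eta)\ge\{\tfrac12+o(1)\}\,|f_1(x_0)-f_2(x_0)|.$$

*Proof.* We may assume that $s=(f_1-f_2)1_I\ne0$. Give $L^1(I^c)\oplus L^1(\mathbb R)$ the norm $\|g_1\|_1+M\|g_2\|_1$. The functionals of norm at most 1 that annihilate the subspace $\{(\nu,\nu*P)\}$ are the pairs $(-L*P,L)$, with $L$ as in the definition of $\mathcal K$. By the Hahn–Banach theorem, $D$ is the distance from $(0,s*P)$ to this subspace.

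Hence there is $\nu$, vanishing on $I$, such that $\Delta=s+\nu$ and $V=\Delta*P$ satisfy
$$\|\nu\|_1\le D+o(1),\qquad\|V\|_1=O(M^{-1}).$$
Since $\int H=1$, (A.1) shows that $B$ is bounded away from 0, so $M\to\infty$. Also $\int\Delta=\int V=O(M^{-1})$. We can therefore adjust $\nu$ so that $\int\Delta=0$ while keeping both bounds.

Let $\pi_0$ be the standard Cauchy density and $Q=|V|*\pi_0/\|V\|_1$. Let $q$ be the density proportional to $Q1_{I^c}$. The number $\tau=(m_1+m_2-\|\nu\|_1)/2$ is positive and bounded away from 0. The functions
$$\tilde f_1=f_11_I+\nu^++\tau q,\qquad\tilde f_2=f_21_I+\nu^-+\tau q$$
are densities in $\mathcal F_\eta$, and their difference is $\Delta$.

We have $Q(x-u)\ge Q(x)/\{2(1+u^2)\}$. Each interval of length $2d$ misses one of $(-\infty,-d)$ and $(d,\infty)$, and both have positive mass under $f_U$. Thus $\tilde f_2*f_U\ge C^{-1}Q$. By the Cauchy–Schwarz inequality,
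$$(\Delta*f_U)^2=(V*H)^2\le(|V|*\pi_0)\,\{|V|*(H^2/\pi_0)\}.$$
It follows that
$$\int\frac{(\Delta*f_U)^2}{\tilde f_2*f_U}\le C\|V\|_1^2B^2=o(n^{-1}).$$
So the total variation distance, TV, between the two laws of the sample tends to 0. Under one of these laws, any estimator has mean squared error at least $\frac14\{f_1(x_0)-f_2(x_0)\}^2(1-{\rm TV})$. ∎

On $\Omega_b=\Omega\cap\{|y|<b\}$ define, with the principal branch,
$$r_b(z)=\frac{2b}{\pi}\arccos\frac{\cosh\{\pi z/(2b)\}}{\cosh\{\pi d/(2b)\}}.$$
Its real part is the bounded harmonic function that equals 0 on the rays and $b$ on $|y|=b$. By the maximum principle, $\operatorname{Re}r_b\le\operatorname{Re}r$.

**Lemma 4.** *Assume (3.1) with $\alpha\ge1$, and put $b=\alpha T^{\alpha-1}/\gamma-2/T$. We can choose $P,H,B,M$ as in Lemma 3 so that, with $T'=T+Cb^{-1}\log T$, every $K\in\mathcal K$ is analytic on $|y|\le b$ and satisfies*
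$$|K|\le\cosh(T'\operatorname{Re}r_b)\le e^{bT'}\quad\text{there}.\tag{A.9}$$

*Proof.* Let $P$ be the Cauchy density with scale $b+1/T$, so that $\phi_H(t)=\phi_U(t)e^{(b+1/T)|t|}$. By convexity,
$$|t|^\alpha/\gamma\ge\tfrac12\log n+(b+2/T)(|t|-T).$$
Hence $|\phi_H|+|\phi_H'|\le T^C(1+|t|)^\kappa n^{-1/2}e^{bT-|t|/T}$. By (A.1) we may take $B=T^Cn^{-1/2}e^{bT}$ and $M=Tn^{1/2}B$.

For $|y|\le b$ we have $\int|P(x+iy)|\,dx\le T^C$. So $K$ is analytic on this strip, and $1+2|K|\le e^{bT'}$.

The Green function $\mathcal G(\xi)=\log|\xi+(\xi^2-1)^{1/2}|$ is subharmonic on $\mathbb C$ and vanishes on $[-1,1]$. It satisfies $\mathcal G(\xi)\le\log(1+2|\xi|)$ and $|\xi|\le\cosh\mathcal G(\xi)$. Thus $\mathcal G(K)$ is subharmonic, is at most $bT'$, and vanishes on the rays. The maximum principle gives $\mathcal G(K)\le T'\operatorname{Re}r_b$, which implies (A.9). ∎

Note that $T'\sim T$. If $\alpha>1$, then $b\to\infty$ and $T'-T\to0$.

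By (A1), there are an interior point $\theta_0$ of $\Theta$ and a vector $v_0$ such that $s_0=v_0^\top\dot f_{\theta_0}$ does not vanish at $x_0$. We fix these for the rest of the appendix.

### A.3 Proof of Theorem 1

*Part (a).* We use the construction of Ingham (1934). Put $\omega_1(t)=\omega(t)+t^{1/2}$ and $t_j=\inf\{t:\omega_1(t)\ge j\}$. The integral condition gives $\sum_{j\ge j_0}t_j^{-1}<\infty$ for large $j_0$. Let $K^\circ$ be the convolution of the uniform densities on $[-e/t_j,e/t_j]$, for $j\ge j_0$. Its support can be made arbitrarily small by increasing $j_0$. Each factor of $\phi_{K^\circ}(t)$ with $t_j\le|t|$ has modulus at most $1/e$, so
$$|\phi_{K^\circ}(t)|\le Ce^{-\omega_1(|t|)}.$$

Take $K^{a_k}=K^\circ(\cdot-a_k)$. These kernels vanish outside $I$ and satisfy the first part of (A.5). Since $\phi_{K^\circ}/\phi_U$ is integrable, (2.1) gives $\varepsilon_*=O(n^{-1/2})$. By (A.6), $R_n(0)=O(n^{-1/2})$.

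For the reverse bound, extend $f_\theta$ outside $I$ by $m(\theta)$ times a fixed density on $I^c$. The extensions at $\theta_0$ and $\theta_0+n^{-1/2}v_0$ have $\chi^2$ divergence $O(n^{-1})$, and convolution does not increase it. The two-point bound gives $R_n(0)\ge C^{-1}n^{-1/2}$.

To prove (3.3), use (A.7) at $a=x_0$. Let $G$ be the convolution of $K^\circ$ with the indicator of an interval, chosen so that $G$ is supported in $I$ and equals 1 near $x_0$. By subadditivity,
$$|\phi_{K^{x_0}}/\phi_U|\le Ce^{\omega(1/h)}\,\big(e^{\omega(|\cdot|)}|\phi_G|\big)*1_{[-1/h,1/h]}.$$
The first factor in the convolution is integrable, so $\|L\|_2\le Ch^{-1/2}e^{\omega(1/h)}$. Now apply (2.1) and (A.6).

*Part (b).* Take $\phi_H(t)=(1+t^2)^{-1}$ and $\phi_P(t)=(1+t^2)\phi_U(t)$. Then $P\in L^1$ by (A.1). We claim that $D(M)=\sup_{K\in\mathcal K}\int_IKs_0$ is $o(M)$ as $M\to\infty$.

If not, a weak-* limit of functions $L/M$ gives a bounded $L$ for which $K=L*P$ vanishes outside $I$ and $\int_IKs_0>0$. Let $k_t(x)=e^{-itx}k_0(x)$. For $|t|\ge1$, (A.1) gives
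$$|K*k_t|\le C\|P*k_t\|_1\le Ce^{-\omega(|t|-1)}.$$
Since $K$ has compact support, we also have $|K*k_t(x)|\le C/(1+x^2)$. Together these bounds give
$$|\phi_K(t)|\le\|K*k_t\|_1\le Ce^{-\omega(|t|-1)/2}.$$
This contradicts (A.8) and proves the claim.

Now let $M/n^{1/2}\to\infty$ so slowly that $D(M)=o(n^{1/2})$ and $M=o(n)$. For fixed $A>0$, apply Lemma 3 to the model densities at $\theta_0\pm An^{-1/2}v_0$. Here $D\le2An^{-1/2}D(M)+O(M/n)\to0$. Therefore $\liminf n^{1/2}R_n(0)\ge A|s_0(x_0)|$, and $A$ is arbitrary. ∎

### A.4 Proof of Theorem 2

*Upper bounds.* First let $\alpha>1$. On the rays, $|w|=1$ and $r$ is imaginary, so (2.2) has modulus at most 1. On $|z|=d/2$ we have $\operatorname{Re}r\ge d/2$, so the coefficients of its principal part are $O(e^{-Sd/2})$. Using the maximum principle inside that circle, we obtain
$$|K_j|\le1+o(1)\ \text{ outside }I,\qquad K_j=\tfrac12w^je^{Sr}+O(1)\ \text{ on }I,$$
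and $|K_j|\le Ce^{S\operatorname{Re}r}$ on $\mathbb C$. Since $e^{b_0T}=n^{1/2}$, Lemma 1 and (3.2) give
$$\|L_j\|_\infty\le T^Cn^{1/2}e^{-\log^2T}=o(n^{1/2}).$$

Let $f_X=f_\theta$ on $I$, and put $\xi_j=\hat\mu(K_j)-\int_IK_jf_\theta$. Uniformly over $\mathcal F_0$,
$$(E\xi_j^2)^{1/2}\le m(\theta)+o(1),\qquad E\xi_j^4=O(1).\tag{A.10}$$
We have $\hat J-J_n(\theta)=\Sigma^{-1}\xi$, so (A.2) gives $\|\hat\theta-\theta\|\le C\rho\|\xi\|$. Taylor expansion of (2.3), and (A.2) again, yield
$$\begin{aligned}\hat f_{\rm mom}-f_\theta(x_0)&=\dot f_\theta(x_0)^\top J_n'(\theta)^{-1}\Sigma^{-1}\xi+O(\rho^2\|\xi\|^2)\\&=\rho\,s_\theta(x_0)\,\xi_{p-1}+o(\rho)\|\xi\|+O(\rho^2\|\xi\|^2).\end{aligned}$$
The maximum risk is therefore at most $\{\max_\theta m(\theta)|s_\theta(x_0)|+o(1)\}\rho(S)$. Also,
$$T-S=O(T^{3-2\alpha}+T^{1-\alpha}\log^2T).$$
This is $o(T)$ if $\alpha>1$, and $o(1)$ if $\alpha>3/2$. In view of (A.4), the upper bounds in (b) and (c) follow.

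For $\alpha=1$, fix $b>1/\gamma$, put $S=(\log n)/(2b)$, and use instead
$$K_j(z)=\cosh\{Sr_b(z)\}\sin^jz.$$
These kernels are analytic on $|y|<b$, because $\arccos^2$ is analytic on the right half-plane. They are $O(n^{1/2})$ on this strip and are bounded by 1 on the rays. Lemma 1(i) gives $E\xi_j^4=O(1)$. Applying Lemma 2 with $v=\sin$ and $g=r_b$, the same expansion bounds the risk by $CS^{p-1/2}e^{-Sr_b(0)}$. Finally,
$$Sr_b(0)=\pi^{-1}\arctan\sinh\{\pi d/(2b)\}\,\log n,$$
and we let $b$ decrease to $1/\gamma$.

*Lower bounds in (a) and (b).* Take $\mathcal K$, $b$ and $T'$ from Lemma 4. On $I$ we have $|K|\le e^{T'r_b(0)}$. The model densities at $\theta_0\pm T^{-1}e^{-T'r_b(0)}v_0$ therefore have $D=O(T^{-1})$. Lemma 3 gives
$$R_n(0)\ge C^{-1}T^{-1}e^{-T'r_b(0)}.$$
If $\alpha=1$, then $b\to1/\gamma$, which proves (a). If $\alpha>1$, the inequality $r_b(0)\le d$ proves (b).

*Lower bound in (c).* Apply Lemma 2 to the functions $K_j=\frac12w^je^{T'r}$. In this paragraph and the rest of the proof, $\Sigma$, $J_n$, $\ell$ and $\rho$ refer to this choice. Note that $\rho=\rho(T')\sim\rho(T)$. Fix $\theta$ in the interior of $\Theta$, and put
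$$v_n=\rho^{-1}J_n'(\theta)^{-1}\Sigma^{-1}\mathbf e,\qquad s_n=v_n^\top\dot f_\theta.$$
Then $v_n\to J'(\theta)^{-1}\mathbf e$, so $s_n\to s_\theta$. By construction,
$$\Big(\int_IK_js_n\Big)_j=\rho^{-1}\mathbf e.\tag{A.11}$$
By (A.2) and (A.3), $s_n^{(k)}(0)=O(\ell^{p-1-k})$ for $k<p$. Hence $|s_n(x)|\le C(|x|+\ell)^{p-1}$ on $I$.

For $K\in\mathcal K$ put $F=Ke^{-T'r}$. By (A.9),
$$|F|\le\tfrac12\big(1+e^{-2T'\operatorname{Re}r}\big)\le1\quad\text{on }\Omega_b.$$
Expand $F=\sum_jc_jw^j$ near 0. For each $\varrho<1$, the compact set $\{|w|\le\varrho\}$ eventually lies in $\Omega_b$, and $|F|\le\frac12+o(1)$ there. Apply Cauchy's inequalities and then let $\varrho\uparrow1$. Uniformly in $K$, we get
$$|c_{p-1}|\le\tfrac12+o(1),\qquad F=\sum_{j<p}c_jw^j+O(|x|^p)\quad\text{on }I.$$
Together with (A.11), this gives
$$\int_IKs_n=\frac{2c_{p-1}}{\rho}+O\Big\{\int_I(|x|+\ell)^{2p-1}e^{T'r}\Big\}=\frac{2c_{p-1}+O(\ell)}{\rho}\le\frac{1+o(1)}{\rho}.$$

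For $0<\epsilon<1$, let $f_1,f_2$ be the model densities at $\theta\pm(1-\epsilon)m(\theta)\rho v_n$. Their difference is $2(1-\epsilon)m(\theta)\rho s_n+O(\rho^2)$, and $\rho^2e^{dT'}\to0$. Thus $D\le2(1-\epsilon)m(\theta)+o(1)$, while $m_1+m_2\to2m(\theta)$. Lemma 3 gives
$$\liminf R_n(0)/\rho(T)\ge(1-\epsilon)\,m(\theta)|s_\theta(x_0)|.$$
Let $\epsilon\to0$ and take the supremum over $\theta$. ∎

### A.5 Proof of Theorem 3

For (c), the misfit contributes $O(\eta e^{dS})=o(1)$ to each $\xi_j$, so (A.10) still holds. It changes the target by at most $\eta=o\{\rho(S)\}$. The upper bounds in A.4 are therefore unchanged, and the lower bounds follow from $\mathcal F_0\subset\mathcal F_\eta$.

For (a) and (b) we need a comparison function. Given $0<c<d$, define for $y>0$
$$u(z)=\operatorname{Im}\int_0^z\Big(\frac{t^2-c^2}{t^2-d^2}\Big)^{1/2}dt,$$
using the root with positive real part. Extend $u$ continuously to $\mathbb R$, and evenly in $y$. It has the following properties.

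- It vanishes on $[-c,c]$, decreases strictly in $|x|$ on $c\le|x|\le d$, and equals $-\Lambda(c)$ on the rays.
- For $y>0$, $\partial u/\partial y$ is the real part of the integrand. Hence $u$ is subharmonic on $\mathbb C$, is harmonic off $[-c,c]$ and the rays, and satisfies $u\ge C^{-1}|y|$ near each point of $(-c,c)$.
- The integrand is $1+O(|t|^{-2})$ at infinity. So $u$ is uniformly continuous, and the maximum principle gives $|y|-\Lambda(c)\le u\le|y|$.

*Upper bounds.* Let $a$ satisfy $\lambda<\Lambda(|a|)$. Choose $c\in(|a|,d)$ and $\epsilon>0$ with $(1-2\epsilon)\Lambda(c)>\lambda$, and put $S=(1-2\epsilon)T$. We first construct an entire function $G$, real on $\mathbb R$, such that
$$|G(z)|\le C(1+|z|^2)e^{Su(z)},\qquad G(x)=1+O(e^{-S/C})\ \text{ for real $x$ near }a.\tag{A.12}$$

Choose $\delta>0$ so that $u\ge2y^2$ on the square $|x-a|,|y|\le3\delta$. Let $0\le\chi\le1$ be smooth, supported in this square, and equal to 1 on the concentric square of half-side $2\delta$. Put
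$$G_0(z)=(S/\pi)^{1/2}\int_{-\delta}^{\delta}e^{-S(z-a-t)^2}dt.$$
Then $|G_0|\le\exp\{Sy^2-S(|x-a|-\delta)_+^2\}$. It follows that $|\chi G_0|\le e^{Su}$, and that $g=G_0\,\bar\partial\chi$ satisfies $|g|\le Ce^{Su-S\delta^2}$.

Since $u$ is subharmonic, Theorem 4.4.2 of Hörmander (1990) gives a solution of $\bar\partial v=g$ with
$$\int_{\mathbb C}|v|^2e^{-2Su}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-2Su}\le Ce^{-2S\delta^2}.$$
Fix a radius such that $u$ varies by at most $\delta^2/2$ on every disc of that radius. On the disc $\mathcal D$ of this radius centred at $z$, the Cauchy–Pompeiu formula gives
$$|v(z)|\le C\big\{\|v\|_{L^2(\mathcal D)}+\sup_{\mathcal D}|g|\big\}\le C(1+|z|^2)e^{Su(z)-S\delta^2/2}.$$
Also $G_0(x)=1+O(e^{-S\delta^2/4})$ for $|x-a|\le\delta/2$. Thus $G_1=\chi G_0-v$ is entire and satisfies (A.12). So does $G(z)=\frac12\{G_1(z)+\overline{G_1(\bar z)}\}$, which is real on $\mathbb R$.

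Use this $G$ in (A.7), with $h^{-1}=\epsilon T$. Then $|K^a(z)|\le CTe^{(1-\epsilon)T|y|}$ on $\mathbb C$, and $|K^a|\le CTe^{-S\Lambda(c)}$ on the rays. By Lemma 1 and (2.1),
$$\varepsilon(K^a)\le CTe^{-S\Lambda(c)}+T^Cn^{-\epsilon/2}=o(\eta T^{-\beta}),$$
where we used $\eta=e^{-\{\lambda+o(1)\}T}=n^{-o(1)}$.

If $\lambda<d$, this construction applies at $a_1,\ldots,a_p$ once $\delta_0$ is small. In case (a) it also applies at $x_0$. Both upper bounds now follow from (A.6).

*Lower bound in (a).* Take $\mathcal K$ from Lemma 4, and put
$$\psi(x)=c_1\eta T^{-\beta}\cos\{3T(x-x_0)\}\,k_0(x-x_0),$$
with $c_1>0$ so small that $|\psi|_\beta\le\eta$. Split the cosine into two exponentials, and move the contours to $y=\pm b$. For $K\in\mathcal K$, (A.9) gives $\int_{\mathbb R}K\psi=O(e^{bT'-3bT+b})=o(1)$. Also $\int_{I^c}|K\psi|=O(T^{-\beta})$. Lemma 3 therefore applies to $f_{\theta_0}+\psi$ and $f_{\theta_0}$, with $D\to0$. Since $k_0(0)>0$, it gives $R_n(\eta)\ge C^{-1}\eta T^{-\beta}$.

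*Lower bound in (b).* Here $x_0\ne0$. Choose $c>0$ and $\delta>0$ with $c+2\delta<|x_0|<d-\delta$, and define $u$ and $\Lambda$ with $d+\delta$ in place of $d$. By continuity we can do this so that $\Lambda(c)<\lambda$. Then $\eta\le e^{-T'\Lambda(c)}$ for large $n$.

Consider the real vector space of functions that are bounded and analytic on $|y|\le b$ and real on $\mathbb R$. On it put
$$\|K\|_*=\max\Big\{\sup_{|x|\ge d+\delta}|K(x)|,\ e^{-bT'}\sup_{|y|\le b}|K|\Big\}.$$
Suppose that $\sup_{[-c,c]}|K|\le1$ and $\|K\|_*\le\eta$. Then $\log|K|\le T'u$ on $[-c,c]$, on the real rays $|x|\ge d+\delta$, and on $|y|=b$. By the maximum principle, the same inequality holds at $x_0$. Homogeneity now gives, for every $K$ in the space,
$$|K(x_0)|\le\epsilon_n\Big(\sup_{[-c,c]}|K|+\eta^{-1}\|K\|_*\Big),\qquad\epsilon_n=e^{T'u(x_0)}\to0.$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-c,c]$, of total variation at most $\epsilon_n$, such that
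$$\Big|K(x_0)-\int K\,d\nu\Big|\le\epsilon_n\eta^{-1}\|K\|_*.\tag{A.13}$$

Let $\varphi$ be a smooth even density supported in $[-\delta,\delta]$, with $\varphi(0)>0$. Put
$$\psi=c_1\eta\{\varphi(\cdot-x_0)-\nu*\varphi\}.$$
This function is supported in $I$, satisfies $|\psi|_\beta\le\eta$ for small $c_1$, and has $\psi(x_0)=c_1\eta\varphi(0)$. For $K\in\mathcal K$ we have $\|K*\varphi\|_*\le1$, so (A.13) gives $|\int_IK\psi|\le c_1\epsilon_n$. Lemma 3, applied to $f_{\theta_0}+\psi$ and $f_{\theta_0}$, yields $R_n(\eta)\ge C^{-1}\eta$. ∎

### A.6 Proofs of Remarks 1 and 2

*Remark 1.* Only the lower bound needs proof. Fix a small $\epsilon>0$, and define $r$ with $d'=d+\epsilon$ in place of $d$. Put $\theta_1=\theta_0+e^{-(d+2\epsilon)T}v_0$ and $s=\chi\,(f_{\theta_1}-f_{\theta_0})$, where $\chi$ is smooth, equals 1 on $I$, and is supported in $(-d',d')$. For $y>0$ let
$$A(z)=\frac{e^{-Tr}r^{2\beta+2}}{(d'+r)^{2\beta+4}},\qquad\Phi(z)=\frac{A(z)}{\pi}\int\frac{s(t)\,dt}{A(t)(t-z)},$$
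and put $\Delta(x)=\operatorname{Im}\Phi(x+i0)$.

Since $A>0$ on $(-d',d')$, Plemelj's formula gives $\Delta=s$ there. Elsewhere on $\mathbb R$ we have $|e^{-Tr}|=1$, and $A$ vanishes to order $\beta+1$ at $\pm d'$. Therefore
$$|\Delta^{(j)}(x)|\le T^Ce^{-\epsilon T}(1+|x|)^{-3},\qquad j\le\beta.$$
As $\operatorname{Re}r\ge y$, the function $e^{-iTz}\Phi$ lies in the Hardy space $H^2$ of the upper half-plane. Hence $\phi_\Delta=0$ on $(-T,T)$, and in particular $\int\Delta=0$.

Let $f$ be a fixed positive density that equals $f_{\theta_0}$ on $I$, has $\beta$ bounded derivatives, and has tails of exact order $x^{-2}$. Then $f+\Delta$ is a density with uniformly bounded derivatives up to order $\beta$, and it equals $f_{\theta_1}$ on $I$. By (3.1) and (A.1),
$$\int\frac{(\Delta*f_U)^2}{f*f_U}\le C\int(1+x^2)(\Delta*f_U)^2\le T^Cn^{-1}e^{-2\epsilon T}=o(n^{-1}).$$
The two-point bound shows that the minimax risk is at least $C^{-1}e^{-(d+2\epsilon)T}$, and $\epsilon$ is arbitrary.

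*Remark 2.* The first assertion follows from Theorem 2(b). For the second, put $N=\lceil\log n/\log\log n\rceil$ and $K(x)=\sin^{2N}(x/N^{1/2})$. This trigonometric polynomial has frequencies at most $2N^{1/2}$, and the moduli of its coefficients sum to 1. So $\|L\|_\infty\le e^{2\sigma^2N}$.

On $I$ we have $|K|\le(d^2/N)^N=n^{-1+o(1)}$. Integration over $[N^{1/2},2N^{1/2}]$ gives $\int_{I^c}Kf_0\ge e^{-CN}$. Therefore $\hat\mu(K)/\int_{I^c}Kf_0$ estimates $\theta$ with root mean squared error at most $e^{CN}n^{-1/2}=n^{-1/2+o(1)}$. ∎
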